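\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ds}{\,\mathrm{d}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\kq}{\mathfrak{q}}
\newcommand{\ko}{\mathfrak{o}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Sharp rates for the manifold adaptivity of\\
Azadkia--Chatterjee's correlation coefficient}
\author{Claude}
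\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HH} proved that, under independence, Azadkia--Chatterjee's correlation coefficient for data on a smooth $m$-dimensional manifold has a normal limit determined by $m$ alone. We replace their limit theorem by a finite-sample inequality that requires no smoothness. For a closed $C^{1,\beta}$ manifold and a positive $\beta$-H\"older density, the Kolmogorov distance to the limit is $O(n^{-1/2}+n^{-2\beta/m})$. The constant is free of the ambient dimension, and both terms are optimal. We also show that a density-free normal limit persists on separated non-lattice self-similar sets, whereas for the Cantor distribution no limit exists.
\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random element of $\R^d\times\R$, and suppose that neither the law $\mu$ of $X$ nor the law of $Y$ has atoms. Extending \citet{Ch}, \citet{AC} attached to an i.i.d.\ sample $(X_i,Y_i)_{i\le n}$ the statistic
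\[
\xi_n:=\frac{6}{n^2-1}\sum_{i=1}^n\min\{R_i,R_{N(i)}\}-\frac{2n+1}{n-1}.
\]
Here $R_1,\ldots,R_n$ are the ranks of the responses, and $X_{N(i)}$ is the nearest neighbor (NN) of $X_i$, with ties broken uniformly at random. The statistic consistently estimates the dependence measure of \citet{DSS}. We study its law under the hypothesis
\[
H_0:\ X\text{ and }Y\text{ are independent},
\]
which is in force throughout the paper.

Write $\cH^m$ for Hausdorff measure, $B(x,r)$ for closed balls, and $|U|$ for the volume of $U\subset\R^m$. \citet[Theorem 1.1]{HH} assumed that $\mu\ll\cH^m|_\m$ for an $m$-dimensional $C^\infty$ manifold $\m$. They showed that $\sqrt n\xi_n$ converges in law to $N(0,\sigma_m^2)$, where
\begin{gather*}
\sigma_m^2:=\frac25+\frac25\kq_m+\frac45\ko_m,\qquad
\kq_m:=\int_{\R^m}e^{-|B(0,\|w\|)\cup B(w,\|w\|)|}\ds w,\\
\ko_m:=\iint_{\max(\|w_1\|,\|w_2\|)<\|w_1-w_2\|}
e^{-|B(w_1,\|w_1\|)\cup B(w_2,\|w_2\|)|}\ds w_1\ds w_2 .
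\end{gather*}
The accuracy of the resulting test is measured by
\[
\Delta_n(\sigma^2):=\sup_{t\in\R}\big|\mathrm P(\sqrt n\xi_n\le t)-\Phi(t/\sigma)\big|
\]
at $\sigma^2=\sigma_m^2$. We ask how large this error is, whether it too adapts to the manifold, and which hypotheses make it vanish. Our basic assumption imposes no regularity and lets the dimension vary.

\begin{assumption}\label{as}
There are disjoint Borel sets $\m_1,\ldots,\m_{\bar m}\subset\R^d$, $\bar m\le d$, with union $\m$, and a Borel function $f:\m\to(0,\infty)$ such that $\mu=\sum_m f\,\cH^m|_{\m_m}$. We put $m(x):=m$ on $\m_m$ and $\sigma^2_\mu:=\E\,\sigma^2_{m(X)}$.
\end{assumption}

An \emph{$m$-graph} is a set $G=\{w+g(w):w\in T\}$, where $T\subset\R^d$ is an $m$-dimensional subspace and $g:T\to T^\perp$ has Lipschitz constant $\ell(G)\le1/10$. Let $H^2(\nu,\nu';B):=\int_B(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2$ be the squared Hellinger distance on $B$. For $x\in\m_m$, we measure the distance of $\mu$ from a flat uniform measure at scale $r$ by
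\[
\eps(x,r):=1\wedge\inf_{G}\Big\{\ell(G)^2+
\frac{H^2\big(\mu,\,f(x)\cH^m|_G;\,B(x,r)\big)}{f(x)r^m}\Big\},
\]
where $G$ runs over the $m$-graphs through $x$.

For $\beta\in(0,1]$ and $L\ge1$, let $\mathcal C(m,\beta,L)$ consist of the laws $\mu=f\cH^m|_\m$, in Euclidean spaces of \emph{all} dimensions $d\geq m$, that satisfy:
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item for $x\in\m$ and $r\le1/L$, the set $\m$ coincides in $B(x,r)$ with an $m$-graph having $\ell(G)\le Lr^\beta$;
\item $f\ge1/L$ and $|f(x)-f(y)|\le L\|x-y\|^\beta$ on $\m$.
\end{enumerate}
Every positive $\beta$-H\"older density on a compact $C^{1,\beta}$ submanifold without boundary belongs to this class for some $L$. Our main result is the following.

\begin{theorem}[Sharp normal approximation of $\xi_n$]\label{main}\leavevmode
\begin{enumerate}[itemsep=0ex,label=(\alph*)]
\item Under Assumption \ref{as}, for all $n\ge2$,\footnote{The expectation in $\omega_n$ is read as an inner integral, so the measurability of $\eps$ plays no role.}
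\begin{gather*}
\Delta_n(\sigma^2_\mu)+\big|n\Var(\xi_n)-\sigma_\mu^2\big|\le C\big(n^{-1/2}+\omega_n\big),\\
\omega_n:=\E\sum_{j\ge1}e^{-cj}\,\eps\big(X,\,j\{nf(X)\}^{-1/m(X)}\big).
\end{gather*}
The constants $C,c>0$ depend only on $d$. If $\m$ is covered by $N_0$ graphs of dimension at most $\bar m$, they can be taken to depend only on $(\bar m,N_0)$.
\item If moreover each $\m_m$ is covered, up to a $\mu$-null set, by countably many $m$-dimensional $C^1$ submanifolds, then $\omega_n\to0$.
\item With $C$ depending only on $(m,\beta,L)$,
\[
\sup_{\mu\in\mathcal C(m,\beta,L)}\Delta_n(\sigma_m^2)\le C\big(n^{-1/2}+n^{-2\beta/m}\big).
\]
Conversely, if $L$ exceeds a constant $L_0(m)$, the supremum is at least $c\,(n^{-1/2}+n^{-2\beta/m})$ for some $c>0$ and all large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (a) and (b) contain the theorem of Han and Huang, and make it quantitative under its own hypotheses. They also prove the mixed-dimension extension suggested in Remark 1.1 of that paper. By (c), the parametric rate holds over $\mathcal C(m,\beta,L)$ exactly when $m\le4\beta$.
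\end{remark}

The lower bounds do not rely on letting $\mu$ vary with $n$.

\begin{theorem}[Lower bounds for a fixed law]\label{fixed}
For every $\mu$ and every $\sigma>0$, we have $\liminf_n\sqrt n\,\Delta_n(\sigma^2)>0$. Further, for each $m$ there is a compact $C^\infty$ hypersurface $\m^*\subset\R^{m+1}$ without boundary such that the following holds.
\begin{enumerate}[itemsep=-.5ex,label=(\alph*)]
\item For every $\beta\in[0,1]$ and every sequence $a_n\downarrow0$, some positive $\beta$-H\"older density on $\m^*$ (a continuous one if $\beta=0$) has $\Delta_n(\sigma_m^2)\ge a_nn^{-2\beta/m}$ for infinitely many $n$.
\item If $m$ is large enough, some positive $C^\infty$ density on $\m^*$ has $\limsup_n n^{2/m}\Delta_n(\sigma_m^2)>0$.
\end{enumerate}
\end{theorem}

Thus convergence can be arbitrarily slow under the hypotheses of \citet{HH}, and for large $m$ smoothness beyond $\beta=1$ brings no gain. We have not determined whether (b) holds for every $m\ge5$. Our last theorem concerns data with no integer dimension.

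\begin{theorem}[Self-similar data]\label{fractal}\leavevmode
\begin{enumerate}[itemsep=-.5ex,label=(\alph*)]
\item Let $S_1,\ldots,S_k$, $k\ge2$, be contracting similarities of $\R^d$ that map their attractor onto disjoint sets. Let $\mu_0=\sum_ip_iS_i\mu_0$ be the self-similar law with weights $p_i>0$. Suppose that no discrete subgroup of $\R$ contains all the $\log p_i$. Then there is $\sigma_0^2\geq2/5$ such that $\Delta_n(\sigma_0^2)\to0$ for every $\mu\ll\mu_0$.
\item If $\mu$ is the middle-thirds Cantor distribution, there is a continuous, nonconstant function $P$ of period one such that $n\Var(\xi_n)-P(\log_2n)\to0$ and $\Delta_n(P(\log_2n))\to0$. In particular, $\sqrt n\xi_n$ has no limit in law.
\end{enumerate}
\end{theorem}

\subsection{Literature review}

These results belong both to the theory of graph-based correlation coefficients and to geometric probability.

In the first area, null limit theorems for $\xi_n$ go back to \citet{DGS} and \citet{SDH}; see \citet{HS} for functional data. The constants $\kq_m$ and $\ko_m$ appear in \citet{De} and \citet{He}. In the second area, \citet{PY} proved limit theorems for local functionals of samples on $C^1$ manifolds by comparison with a Poisson process on the tangent plane, and we start from the same comparison. Three earlier contributions are closest to ours.
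\begin{enumerate}[itemsep=-.5ex,label=(\arabic*)]
\item \citet{HH} identified the null limit on smooth manifolds, without a rate.
\item \citet{LH} proved asymptotic normality of the standardized statistic under dependence. \citet[Theorem 2.1]{GHL} found its limiting variance when $X$ has a Lebesgue density that is continuous on its support.
\item \citet{SY} treated stabilizing functionals of a Poisson process with Lipschitz intensity on a subset of $\R^m$. They obtained the rate $n^{-1/m}$ to the limiting normal law, and showed that it cannot be improved in their generality.
\end{enumerate}
The present paper relates to them as follows.
\begin{enumerate}[itemsep=-.5ex,label=(\arabic*)]
\item It gives the optimal rate in Han and Huang's theorem, removes the smoothness hypothesis, and shows that absolute continuity cannot be dropped even when $\m=\R$.
\item It is confined to $H_0$, but covers singular laws and quantifies the convergence of the variance. In summarizing \citet{LH}, \citet[Proposition 2.1(i)]{GHL} state that $\lim n\Var(\xi_n)$ exists whenever the joint distribution function is continuous. Theorem \ref{fractal}(b) shows that this statement needs a further hypothesis. The two results in item (2) above are unaffected.
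\item For $\xi_n$ and a Lipschitz density on a closed $C^{1,1}$ manifold, it doubles the exponent $1/m$.
\end{enumerate}
When a statistic is standardized by its exact variance, bounds of order $n^{-1/2}$ are known in related settings \citep{LSY,LSX}. The corresponding step below is a routine use of size biasing \citep{Go,CGS}; the main work is to bound the variance error from both sides. The quantity $\eps(x,r)$ is in the spirit of the flatness numbers of \citet{Jo}. The renewal argument for Theorem \ref{fractal} follows \citet{La}, and the Fourier computation is the usual one for harmonic sums \citep{FGD}. Log-periodic behavior of NN edge lengths on the Cantor set was found by \citet{Sh}.

\subsection{Proof sketch}

We write $x\to y$ for the edges of a directed NN graph (NNG). The ambient dimension enters our constants only through the largest in-degree.

\begin{definition}
A set $\m\subset\R^d$ has \emph{degree at most $K$} if $k\le K$ whenever $x\in\R^d$ and $y_1,\ldots,y_k\in\m\setminus\{x\}$ satisfy $\|y_i-y_j\|\ge\max(\|y_i-x\|,\|y_j-x\|)$ for all $i\ne j$.
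\end{definition}

Degree bounds add under unions, and they bound the in-degrees of every NNG with vertices in $\m$. The first assertion below is classical.

\begin{lemma}[Degree]\label{degree}
The space $\R^d$ has degree at most $3^d$. Every $m$-graph has degree at most $5^{m+1}$.
\end{lemma}

For a finite NNG, let $Q_2$ count the ordered pairs $(x,y)$ with $x\to y\to x$, and let $Q_3$ count the ordered triples $(x,y,z)$ of distinct vertices with $x\to y$ and $z\to y$. With $\cP_\nu$ a Poisson process of intensity $\nu$, put
\[
F:=\tfrac25Q_2+\tfrac45Q_3,\qquad \Psi(\nu):=\E F(\cP_\nu),\qquad v(t):=\tfrac25+\Psi(t\mu)/t .
\]

\begin{lemma}[Reduction to the variance]\label{reduce}
Let $\mu$ be carried by a set of degree at most $K$, and let $1/A\le\sigma^2\le A$. With constants depending only on $(K,A)$, we have $|n\Var(\xi_n)-v(n)|\le Cn^{-1/2}$ and
\[
c\big(n^{-1/2}+|v(n)-\sigma^2|\big)\le\Delta_n(\sigma^2)\le C\big(n^{-1/2}+|v(n)-\sigma^2|\big),
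\]
the lower bound for $n\ge C$.
\end{lemma}

The central estimate is then the following.

\begin{theorem}\label{var}
Under Assumption \ref{as}, if $\m$ has degree at most $K$, then $|v(n)-\sigma_\mu^2|\le C\omega_n$. Both $C$ and the constant $c$ in $\omega_n$ depend only on $(\bar m,K)$.
\end{theorem}

To prove it, we expand the contribution of each point $x$ around a flat Poisson process of intensity $nf(x)$. The bending of $\m$ distorts distances only by the square of the slope. The term linear in $f(y)-f(x)$ need not be of second order at any given $x$. It is, however, almost antisymmetric in $(x,y)$, so its integral is of second order.

\begin{lemma}[Flatness at almost every point]\label{flat}
Under the hypotheses of Theorem \ref{main}(b), $\eps(x,r)\to0$ as $r\to0$ for $\mu$-a.e.\ $x$.
\end{lemma}

For the lower bounds, we show that the second-order term survives when $f$ oscillates at the scale of NN distances.

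\begin{lemma}[Oscillating densities]\label{osc}
For each $m$ there are a compact $C^\infty$ hypersurface $\m^*\subset\R^{m+1}$ without boundary and of unit volume, a linear space $\mathcal D$ of smooth mean-zero functions on $\m^*$, constants $\delta_0\in(0,1/4]$ and $c_0,C>0$, and functions $h_n\in\mathcal D$ with $|h_n|\le1$ and $\mathrm{Lip}(h_n)\le Cn^{1/m}$, with the following property. If $n\ge C$, $u\in\mathcal D$, $\|u\|_\infty\le\delta_0$ and $0<\eta\le\delta_0$, then one of the three densities $1+u$ and $1+u\pm\eta h_n$ has $\Delta_n(\sigma_m^2)\ge c_0\eta^2$.
\end{lemma}

\subsection{Some examples}

Theorem \ref{main}(a) also gives rates outside the H\"older classes. The next two cases include the linearly embedded designs simulated by \citet{HH}.
\begin{itemize}[itemsep=0ex]
\item Case 1 (Gaussian). Let $\mu$ be a nondegenerate Gaussian law on an $m$-dimensional subspace, and let $\theta=\min(2,m/2)$. Then $\eps(x,r)\le1\wedge Cr^2(1+\|x\|)^2\le Cr^\theta(1+\|x\|)^\theta$. Since $\E\{f(X)^{-\theta/m}(1+\|X\|)^\theta\}<\infty$, we get $\Delta_n(\sigma_m^2)=O(n^{-1/2}+n^{-2/m})$.
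\item Case 2 (Boundaries and corners). Let $\mu$ be uniform on an $m$-dimensional convex polytope, or on the boundary of an $(m+1)$-dimensional one. Then $\eps(X,r)=0$ outside an event of probability $O(r)$, so $\Delta_n(\sigma_m^2)=O(n^{-1/2}+n^{-1/m})$.
\end{itemize}

\section{Proofs}

The constants $C,c>0$ may change from line to line. Powers of $j$ multiplying $e^{-cj}$ are absorbed by decreasing $c$. We also use the following symbols.
\begin{center}
\begin{tabular}{ll}
\hline
$B_r$ & The ball $B(0,r)$, empty if $r<0$\\
$V_m$ & Volume of the unit ball of $\R^m$\\
$\cP$ & Poisson process of unit intensity on $\R^m$\\
$\|\nu-\nu'\|_B$ & Total variation of $\nu-\nu'$ on $B$\\
$D_z\psi(\cX)$ & The difference $\psi(\cX\cup\{z\})-\psi(\cX)$\\
\hline
\end{tabular}
\end{center}
For the Mecke formula and the other standard facts on Poisson processes, see \citet{LP}.

\subsection{Proof of Theorem \ref{var}}

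\begin{proof}
\emph{Step 1: a local score.} For a locally finite set $\cX\not\ni x$, form the NNG of $\cX\cup\{x\}$. Let $x\to y$ and $\rho:=\|x-y\|$. Define $\phi(x,\cX)$ as the average, over the tie-breaking, of
\[
\frac25\ind\{y\to x\}+\frac45\sum_{z\ne x:\ z\to y}\Big(\ind\{\|z-y\|<\rho\}+\ind\{\|z-y\|\le\rho\}\Big).
\]
If $\cX$ is empty, set $\phi=0$ and $\rho=\infty$. The displayed quantities sum to $F$ over all vertices, each triple being charged to the tail of its longer edge. Because of this choice, $\phi$ is determined by $\cX\cap B(x,3\rho)$. It is invariant under similarities, and it is bounded when $\cX$ lies in a set of bounded degree. By Lemma \ref{degree}, that covers every configuration below. The Mecke formula gives
\begin{equation}\label{mecke}
v(n)=\frac25+\int\E\phi(x,\cP_{n\mu})\ds\mu(x),\qquad \sigma_m^2=\frac25+\E\phi(0,\cP).
\end{equation}
For the second identity, the substitution $w_1=-y$, $w_2=z-y$ yields twice the part of the integral $\ko_m$ where $\|w_2\|<\|w_1\|$.

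\emph{Step 2: the first-order kernel.} The functions $\chi_j(t):=(1-|t-j+1|)_+$, $j\ge1$, sum to one on $[0,\infty)$. Put $\phi_j(\cX):=\phi(0,\cX)\chi_j(\rho)$. This function depends only on $\cX\cap B_{3j}$, and it vanishes on every set that meets $B_{j-2}$.

For atomless finite measures $\nu_0,\nu_1$ on $B_{3j}$, let $\nu_s=\nu_0+s(\nu_1-\nu_0)$. Differentiating the series that defines a Poisson expectation gives
\[
\frac{\mathrm d^p}{\mathrm ds^p}\E\phi_j(\cP_{\nu_s})=\int\E D_{z_1}\cdots D_{z_p}\phi_j(\cP_{\nu_s})\ds(\nu_1-\nu_0)^{\otimes p},\qquad p=1,2.
\]
The integrand is bounded by $Ce^{-\nu_s(B_{j-2})}$. Suppose that $j\le2$, or that both measures give $B_{j-2}$ mass at least $cj$. With $\delta=\|\nu_1-\nu_0\|_{B_{3j}}$, we obtain
\begin{align}
|\E\phi_j(\cP_{\nu_1})-\E\phi_j(\cP_{\nu_0})|&\le Ce^{-cj}\delta,\label{t1}\\
\Big|\E\phi_j(\cP_{\nu_1})-\E\phi_j(\cP_{\nu_0})-\int\E D_z\phi_j(\cP_{\nu_0})\ds(\nu_1-\nu_0)\Big|&\le Ce^{-cj}\delta^2.\label{t2}
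\end{align}
The same holds for $\phi_j(\cdot\cup\{z\})$ in place of $\phi_j$.

By isotropy we may write $\E D_z\phi_j(\cP)=k_j(\|z\|)$. Then $k_j(t)=0$ for $t>3j$, and
\begin{equation}\label{kj}
|k_j(t)|\le Ce^{-cj},\qquad |k_j(st)-k_j(t)|\le C(s-1)e^{-cj}\quad(t>0,\ 1\le s\le2).
\end{equation}
To see the second bound, let $\cX=s^{-1}\cP\cup\{z\}$ and $\rho=\mathrm{dist}(0,\cX)$. Scale invariance gives $\phi_j(\cP\cup\{sz\})=\phi(0,\cX)\chi_j(s\rho)$. This differs from $\phi_j(\cX)$ by at most $C(s-1)j\,\ind\{\rho>(j-2)/2\}$. It remains to change the intensity $s^m$ of $s^{-1}\cP$ to $1$ by \eqref{t1}. Summing \eqref{kj} over $j\geq t/3$, we find that $k:=\sum_jk_j$ satisfies, for some $c_1>0$,
\begin{equation}\label{k}
|k(t)|\le Ce^{-c_1t},\qquad |k(st)-k(t)|\le C|s-1|e^{-c_1t}\quad(t>0,\ 1/2\le s\le2).
\end{equation}

\emph{Step 3: expansion at one scale.} Put $\lambda:=nf$ and fix $x\in\m_m$. We pass to the coordinates $\lambda(x)^{1/m}(y-x)$. Then $x$ becomes $0$, $\lambda(x)\cH^m$ becomes $\cH^m$, and $n\mu$ becomes a measure $\nu$. Let
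\[
M:=\{y\in\m_m:1/2\le f(y)/f(x)\le2\},\qquad u:=\{f/f(x)-1\}\ind_M .
\]
Thus $-1/2\le u\le1$ and $\nu|_M=(1+u)\cH^m|_M$. Write $\eps_j:=\eps(x,6j\lambda(x)^{-1/m})$, and call $j$ \emph{good} if $\eps_j<\eps_0$, where $\eps_0\in(0,1)$ is a small constant. We claim that for good $j$,
\begin{gather}
\nu(B_{6j})\le Cj^m,\qquad \nu(B_{j-2})\ge cj\ \text{ if }j\ge3,\qquad \int_{M\cap B_{6j}}u^2\ds\cH^m\le Cj^m\eps_j,\label{good}\\
\Big|\E\phi_j(\cP_\nu)-\E\phi_j(\cP)-\int_Mu(y)k_j(\|y\|)\ds\cH^m(y)\Big|\le Ce^{-cj}\eps_j.\label{scale}
\end{gather}

Take a graph $G$ for which the expression in the definition of $\eps_j$ has a value $\epsilon<\eps_0$. It suffices to prove the claim with $\epsilon$ in place of $\eps_j$. Let $\gamma=\cH^m|_G$. On $M\cap G$ we have $\nu=(1+u)\gamma$ and $(\sqrt{1+u}-1)^2\ge u^2/6$. Outside $G\cap\m_m$ the measures $\nu$ and $\gamma$ are mutually singular, because $\m_{m'}$ is $\cH^m$-null for $m'<m$ and $G$ is $\cH^{m'}$-null for $m'>m$. Hence outside $M\cap G$ their densities $a,b$ with respect to $\nu+\gamma$ have a ratio not in $[1/2,2]$, and so $(\sqrt a-\sqrt b)^2\ge(a+b)/18$. Therefore
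\begin{equation}\label{hell}
\int_{B_{6j}}u^2\ds\gamma+(\nu+\gamma)\big(B_{6j}\setminus(M\cap G)\big)\le18(6j)^m\epsilon .
\end{equation}
Parametrize $G$ by $\Theta(w)=w+g(w)$, where $w\in T\cong\R^m$ and $g(0)=0$. Since $\ell(G)^2\le\epsilon$,
\begin{equation}\label{dist}
\|w-w'\|\le\|\Theta w-\Theta w'\|\le(1+\epsilon)\|w-w'\| .
\end{equation}
So the image $\gamma_0$ of Lebesgue measure under $\Theta$ satisfies $\gamma_0\le\gamma\le(1+\epsilon)^m\gamma_0$. Together with \eqref{hell} and $\cH^m|_M\le2\nu$, this gives
\begin{equation}\label{tv}
\|\nu-(1+u)\gamma_0\|_{B_{6j}}+\big\|\cH^m|_M-\gamma_0|_M\big\|_{B_{6j}}\le Cj^m\epsilon .
\end{equation}
We have $\gamma_0(B_{6j})\le Cj^m$, and $\gamma_0(B_{j-2})\ge cj^m$ for $j\ge3$. Thus \eqref{good} follows from \eqref{hell} and \eqref{tv} once $\eps_0$ is small.

Let $\widetilde\cP$ be Poisson on $\R^m$ with intensity $1+u\circ\Theta$. We prove \eqref{scale} by four comparisons, each with error at most $Ce^{-cj}\epsilon$.
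\begin{enumerate}[itemsep=0ex,label=(\roman*)]
\item Replace $\E\phi_j(\cP_\nu)$ by $\E\phi_j(\Theta\widetilde\cP)$, using \eqref{t1} and \eqref{tv}.
\item Replace $\E\phi_j(\Theta\widetilde\cP)$ by $\E\phi_j(\widetilde\cP)$. Both variables depend only on $\widetilde\cP\cap B_{3j}$. Both vanish unless $\widetilde\cP$ avoids $B_{(j-2)/2}$, an event of probability at most $Ce^{-cj}$. Given this event, $\widetilde\cP$ is still Poisson with intensity at most $2$.

The map $\Theta$ changes $\chi_j(\rho)$ by at most $j\epsilon$. The score $\phi$ is determined by the comparisons of $\|w-w'\|$ with $\|w-w''\|$ for distinct vertices $w,w',w''$. By \eqref{dist}, $\Theta$ preserves such a comparison unless the ratio of the two lengths lies in $[(1+\epsilon)^{-1},1+\epsilon]$. In that case one of $w',w''$ is not the origin and lies in a shell of volume at most $Cj^m\epsilon$ determined by the other two vertices. By the Mecke formula, such a triple occurs in $B_{3j}$ with conditional probability at most $Cj^{3m}\epsilon$.
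\item Replace $\E\phi_j(\widetilde\cP)$ by $\E\phi_j(\cP)+\int u(\Theta w)k_j(\|w\|)\ds w$, using \eqref{t2}. Here $\delta^2=(\int_{B_{3j}}|u\circ\Theta|)^2\le Cj^{2m}\epsilon$ by Cauchy--Schwarz and \eqref{hell}.
\item In the last integral, replace $\|w\|$ by $\|\Theta w\|$ using \eqref{kj} and \eqref{dist}. Then replace $\gamma_0$ by $\cH^m$ on $M$ using \eqref{tv}.
\end{enumerate}

\emph{Step 4: summing over scales.} We need a symmetric domain of integration whose growth is controlled at all scales. In the original coordinates, let $\cS$ be the set of pairs $x\ne y$ in $\m_m$ such that $1/2\le f(y)/f(x)\le2$ and, with $r=\|x-y\|$,
\[
n\mu\big(B(x,r)\cup B(y,r)\big)\le C_1\big[1+\{\lambda(x)+\lambda(y)\}r^m\big].
\]
This is a symmetric Borel set. Let $\cS_x\subset M$ be its section at $x$, viewed in the coordinates of Step 3. The set $\cS_x\cap B_t$ lies in the nested union of the balls $B_{\|y\|}$, $y\in\cS_x\cap B_t$. Hence
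\begin{equation}\label{growth}
\cH^m(\cS_x\cap B_t)\le2\nu(\cS_x\cap B_t)\le2C_1(1+3t^m)\qquad(t>0).
\end{equation}
Let $J\le\infty$ be the first index that is not good. Suppose that $y\in M\setminus\{0\}$ and $j:=\lceil\|y\|/3\rceil<J$. Then $B_{\|y\|}\cup B(y,\|y\|)\subset B_{6j}$, so \eqref{good} shows that $y\in\cS_x$, provided $C_1$ is a large enough constant. For $j<J$ we may therefore replace $M$ by $\cS_x$ in \eqref{scale}.

If $J<\infty$, the remaining indices contribute little:
\[
\sum_{j\ge J}\Big\{\E\phi_j(\cP_\nu)+\E\phi_j(\cP)+\int_{\cS_x}|u(y)k_j(\|y\|)|\ds\cH^m(y)\Big\}\le Ce^{-cJ}\le Ce^{-cJ}\eps_J/\eps_0 .
\]
Indeed, the first terms sum to at most $Ce^{-\nu(B_{J-3})}$, and \eqref{good} applies at $J-1$ when $J\ge4$. The second terms sum to at most $Ce^{-|B_{J-2}|}$. The third terms are bounded by \eqref{kj} and \eqref{growth}. Now define
\[
\Lambda(x):=\int_{\cS_x}u(y)k(\|y\|)\ds\cH^m(y),\qquad
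\Omega(x):=\int_{\cS_x}u(y)^2e^{-c_1\|y\|}\ds\cH^m(y).
\]
For every $j$ we have $\int_{\cS_x\cap B_{6j}}u^2\ds\cH^m\le Cj^m\eps_j$, by \eqref{good} if $j$ is good and by \eqref{growth} otherwise. Altogether,
\begin{equation}\label{point}
\big|\E\phi(x,\cP_{n\mu})-\E\phi(0,\cP)-\Lambda(x)\big|+\Omega(x)\le C\sum_{j\ge1}e^{-cj}\eps_j .
\end{equation}

\emph{Step 5: cancellation of the linear term.} Return to the original coordinates and put $a(x,y):=\lambda(x)k(\lambda(x)^{1/m}\|x-y\|)$. By \eqref{k}, on $\cS$,
\[
|a(x,y)-a(y,x)|\le C|\lambda(y)-\lambda(x)|\,e^{-c_1\lambda(x)^{1/m}\|x-y\|}.
\]
The double integrals below are taken with respect to the $\sigma$-finite measure $(\cH^m|_{\m_m})^{\otimes2}$, and they converge absolutely by \eqref{k} and \eqref{growth}. Since $\cS$ is symmetric,
\begin{align*}
n\Big|\int_{\m_m}\Lambda\ds\mu\Big|
&=\Big|\iint_\cS\{\lambda(y)-\lambda(x)\}a(x,y)\Big|
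=\frac12\Big|\iint_\cS\{\lambda(y)-\lambda(x)\}\{a(x,y)-a(y,x)\}\Big|\\
&\le C\iint_\cS\{\lambda(y)-\lambda(x)\}^2e^{-c_1\lambda(x)^{1/m}\|x-y\|}
=Cn\int_{\m_m}\Omega\ds\mu .
\end{align*}
The left side of \eqref{point} is measurable in $x$. Integrating it, summing over $m$ and using \eqref{mecke} finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{reduce}}

\begin{proof}
The upper bounds are trivial for bounded $n$, so let $n$ be large. In Steps 1 and 2 we condition on the NNG of the sample and write $F_n$ for its value of $F$. The rank vector $R$ is then a uniform permutation.

\emph{Step 1: moments.} Put $T:=\frac6{n+1}\sum_i\min\{R_i,R_{N(i)}\}$, so that $\E T=2n$ and $\xi_n=(T-2n-1)/(n-1)$. Let $A_{ij}:=\frac6{n+1}\min\{R_i,R_j\}-2$. Riemann sums give
\[
\gamma_1:=\E A_{12}^2=2+O(n^{-1}),\qquad\gamma_2:=\E A_{12}A_{13}=\tfrac45+O(n^{-1}).
\]
Since $\sum_{i\ne j}A_{ij}=0$, the number $\gamma_3:=\E A_{12}A_{34}$ satisfies $2\gamma_1+4(n-2)\gamma_2+(n-2)(n-3)\gamma_3=0$. Sorting pairs of edges by their number of common vertices, we get
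\[
s^2:=\Var(T)=(n+Q_2)\gamma_1+(2n-2Q_2+Q_3)\gamma_2+(n^2-3n+Q_2-Q_3)\gamma_3=\tfrac25n+F_n+O(1).
\]
Thus $s^2\asymp n$. With $W:=(T-2n)/s$,
\begin{equation}\label{repr}
\sqrt n\xi_n=\tau W-b_n,\qquad b_n=\frac{\sqrt n}{n-1},\qquad\tau^2=b_n^2s^2=\frac25+\frac{F_n}n+O(n^{-1}).
\end{equation}

\emph{Step 2: size biasing.} We use Theorem 5.6 of \citet{CGS}: if $T\geq0$ has variance $s^2$, and $T'$ has the $T$-size-biased law with $|T'-T|\le a_0$, then
\[
\sup_t\Big|\mathrm P\Big(\frac{T-\E T}{s}\le t\Big)-\Phi(t)\Big|\le\frac{6a_0^2\,\E T}{s^3}+\frac{2\,\E T}{s^2}\sqrt{\Var\,\E(T'-T\mid T)} .
\]
Independently of $R$ and of each other, draw a uniform index $I$ and a pair $a\ne b$ in $\{1,\ldots,n\}$ with probability proportional to $\min\{a,b\}$. Obtain $R'$ from $R$ by swapping the value $a$ into position $I$, and then the value $b$ into position $N(I)$. Given $(I,a,b)$, the permutation $R'$ is uniform subject to these two values. Hence $T':=T(R')$ is size-biased, and $|T'-T|\le C$.

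The swaps involve only the positions $I$, $N(I)$, $R^{-1}(a)$ and $R^{-1}(b)$. Given $R$, each of these equals any prescribed vertex with probability at most $C/n$. Exchanging two entries of $R$ leaves $T'-T$ unchanged unless one of the two is at, or adjacent to, one of these four positions. So a transposition changes $\delta(R):=\E(T'-T\mid R)$ by at most $C/n$. The martingale that reveals $R_1,R_2,\ldots$ in turn then has increments bounded by $C/n$, whence $\Var(\delta)\le C/n$. It follows that $W$ is within $Cn^{-1/2}$ of $N(0,1)$ in Kolmogorov distance.

For later use, size biasing gives $\E\delta=s^2/(2n)$ and, for smooth $\psi$,
\[
\E W\psi(W)=\frac{2n}s\,\E\Big\{\psi\Big(W+\frac{T'-T}s\Big)-\psi(W)\Big\}=\E\psi'(W)+O\big(n^{-1/2}\|\psi''\|_\infty\big),
\]
where we used $\Var\,\psi'(W)\le\|\psi''\|_\infty^2$. So $\varphi(t):=\E e^{\mathrm itW}$ satisfies $\varphi'(t)=-t\varphi(t)+O(t^2n^{-1/2})$, and therefore
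\begin{equation}\label{cf}
|\varphi(t)-e^{-t^2/2}|\le C|t|^3n^{-1/2}.
\end{equation}

\emph{Step 3: removing the conditioning.} Let each point break ties by its own i.i.d.\ uniform priorities for the other indices. Inserting a point then creates one edge and redirects at most $K$, so it changes $F$ by at most $C$. The Efron--Stein inequality gives $\Var(F_n)\le Cn$. Coupling with a sample of Poisson size gives $|\E F_n-\Psi(n\mu)|\le C\sqrt n$. Hence $\E|\tau^2-v(n)|\le Cn^{-1/2}$.

By \eqref{repr}, $n\Var(\xi_n)=\E\tau^2$, which proves the first assertion. For variances in a compact subset of $(0,\infty)$, the Kolmogorov distance between two centered normal laws is comparable to the difference of their variances. Thus $\Delta_n(v(n))\le Cn^{-1/2}$. This yields the upper bound, and also
\[
\Delta_n(\sigma^2)\ge c|v(n)-\sigma^2|-Cn^{-1/2}.
\]

\emph{Step 4: the lower bound.} It remains to show that $\Delta_n(\sigma^2)\ge cn^{-1/2}$. By \eqref{repr} and \eqref{cf}, there is a constant $t_0>0$ such that
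\[
\E\sin(t\sqrt n\xi_n)=-\sin(tb_n)\,\E e^{-t^2\tau^2/2}+O(t^3n^{-1/2})\le-\tfrac12tn^{-1/2}\qquad(0\le t\le t_0).
\]
Take a smooth probability density $\vartheta$ with compact support in $(0,t_0)$. Then $\psi(w):=\int\vartheta(t)\sin(tw)\ds t$ is an odd Schwartz function, so it has mean zero under $N(0,\sigma^2)$. Integration by parts gives $cn^{-1/2}\le|\E\psi(\sqrt n\xi_n)|\le\|\psi'\|_1\Delta_n(\sigma^2)$.
\end{proof}

\subsection{Proof of Lemma \ref{osc}}

\begin{proof}
Let $\m^*$ be a smooth closed hypersurface of unit volume that coincides with the hyperplane $\R^m$ inside some ball $B_{2r_0}$. Let $\mathcal D$ be the space of smooth mean-zero functions on it supported in $B_{r_0}$.

\emph{Step 1: an explicit formula.} Let $\Gamma_2$ be the set of all pairs $(z_1,z_2)$, and let $\Gamma_3$ be the set of triples with $\|z_2-z_3\|>\max(\|z_2-z_1\|,\|z_3-z_1\|)$. Attach to them, respectively, the sets
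\[
U=B(z_1,\|z_2-z_1\|)\cup B(z_2,\|z_2-z_1\|),\qquad U=B(z_2,\|z_2-z_1\|)\cup B(z_3,\|z_3-z_1\|).
\]
Distinct spheres in $\R^{m+1}$ meet in $\cH^m$-null sets. So only countably many of them carry mass, and ties have probability zero. For $\nu\ll\cH^m|_{\m^*}$, the Mecke formula thus gives
\[
\Psi(\nu)=\sum_{p=2,3}\alpha_p\int_{\Gamma_p}e^{-\nu(U)}\ds\nu^{\otimes p},\qquad\alpha_2=\tfrac25,\quad\alpha_3=\tfrac45 .
\]
For configurations in $\R^m$ with $z_1=0$, abbreviate $\langle\,\cdot\,\rangle:=\sum_p\alpha_p\int_{\Gamma_p}(\cdot)\,e^{-|U|}\ds z_2\cdots\ds z_p$. For $|s|\le1$ and $u\in\mathcal D$ with $|u|\le1/2$, define
\[
A(s,u):=\Big\langle\int_{\R^m}\Big[\prod_{i=1}^p\{1+u(x+sz_i)\}\exp\Big\{-\int_Uu(x+sy)\ds y\Big\}-1\Big]\ds x\Big\rangle .
\]
The integrand vanishes outside a set of $x$ of volume at most $C(1+|U|)$. Write $v_u$ for the function $v$ that belongs to the density $1+u$. Uniformly in $u$,
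\begin{equation}\label{A}
v_u(n)-v_0(n)=A(n^{-1/m},u)+O(e^{-cn}).
\end{equation}
Indeed, only the sets $U$ that meet $B_{r_0}$ contribute to the difference. Those of diameter at most $r_0$ lie in the flat region, where we rescale by $n^{1/m}$. The others contain a ball of radius $r_0/4$ centered at a vertex, and they contribute $O(e^{-cn})$ both on $\m^*$ and on $\R^m$.

\emph{Step 2: the second variation.} Define a signed measure $\kappa$ on $\R^m$ by
\begin{equation}\label{kappa}
\int g\ds\kappa:=\Big\langle\sum_{i\ne j}g(z_i-z_j)-2\sum_i\int_Ug(y-z_i)\ds y+\int_U\int_Ug(y-y')\ds y\ds y'\Big\rangle .
\end{equation}
It is orthogonally invariant and has finite moments of all orders. For $h\in\mathcal D$ with $|h|\le1$, differentiation under the integral gives, uniformly in $s$ and $h$,
\begin{equation}\label{second}
\partial_\eta^2A(s,u+\eta h)\big|_{\eta=0}=\iint h(x)h(x+sz)\ds x\ds\kappa(z)+O(\|u\|_\infty).
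\end{equation}
Here we used that the twice differentiated integrand differs from its value at $u=0$ by at most $C\|u\|_\infty(1+|U|)^3e^{|U|/2}$.

\emph{Step 3: $\kappa\ne0$.} We show that $\kappa\{\|z\|>t\}>0$ for large $t$. Take $g=\ind\{\|\cdot\|>t\}$ in \eqref{kappa}, so that only the middle term is negative. Let $a\ge b$ be the radii of the two balls. Every point of $U$ is within $2a+b$ of every vertex, so the middle term vanishes unless $2a+b>t$. The center of the smaller ball is not interior to the larger one, so $|U|\ge V_m(a^m+b^m/2)$.

Let $m\ge2$. Then $2a+b>t$ implies $|U|\ge\theta_mV_mt^m$, where $\theta_m=3^{-m}$ for $m\ge3$ and, by Cauchy--Schwarz, $\theta_2=1/6$. The middle term is therefore $O(t^{2m}e^{-\theta_mV_mt^m})$. For the last term, consider triples with nearly opposite balls of radii slightly above $t/4$. For any fixed $\theta>2\cdot4^{-m}$ and all $t\geq1$, they contribute at least $c_\theta e^{-\theta V_mt^m}$. Since $\theta_m>2\cdot4^{-m}$, the last term dominates.

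Let $m=1$. Then $U$ is an interval, of length $3a$ for pairs and $2a+2b$ for triples. The middle term is bounded in absolute value by
\[
C\int_0^\infty(2a-t)_+e^{-3a}\ds a+C\iint_{a,b>0}(2a+b-t)_+e^{-2a-2b}\ds a\ds b\le Ce^{-t}.
\]
The last term is at least $c\iint_{a,b>0}(2a+2b-t)_+^2e^{-2a-2b}\ds a\ds b\ge cte^{-t}$, and again it dominates.

\emph{Step 4: conclusion.} Since $\kappa$ is symmetric and nonzero, there is $w\in\R^m$ with $\int\cos(w\cdot z)\ds\kappa(z)\ne0$. Take a smooth even function $\chi\not\equiv0$ supported in $B_{r_0}$ with $|\chi|\le1$, and let $h_n(x):=\chi(x)\sin(n^{1/m}w\cdot x)$. This function is odd, so it lies in $\mathcal D$. By continuity we may assume $w\neq0$. For $h=h_n$ and $s=n^{-1/m}$, the Riemann--Lebesgue lemma and dominated convergence show that the double integral in \eqref{second} tends to $\frac12\|\chi\|_2^2\int\cos(w\cdot z)\ds\kappa(z)\neq0$. Hence, for small $\delta_0$ and large $n$,
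\[
|A(s,u+\eta h_n)+A(s,u-\eta h_n)-2A(s,u)|\ge c\eta^2 .
\]
By \eqref{A}, one of the three densities has $|v(n)-\sigma_m^2|\ge c\eta^2/4-Ce^{-cn}$. Now apply the lower bound of Lemma \ref{reduce}, whose term $n^{-1/2}$ absorbs $Ce^{-cn}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Part (a) follows from Lemmas \ref{degree} and \ref{reduce} and Theorem \ref{var}. Part (b) follows from Lemma \ref{flat} and dominated convergence, since $\eps\le1$.

For (c), let $\mu\in\mathcal C(m,\beta,L)$. Balls of radius $1/(2L)$ centered on $\m$ have mass at least $c(m,L)$. So a maximal subset of $\m$ with mutual distances above $1/L$ has bounded size, and $\m$ is covered by $N_0(m,L)$ graphs. Conditions (i) and (ii) give $\eps(x,r)\le Cr^{2\beta}$ for $r\le1/L$, and for larger $r$ this bound is trivial. Since $f\ge1/L$, we get $\omega_n\le Cn^{-2\beta/m}$, and (a) yields the upper bound.

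For the converse, use Lemma \ref{osc} with $u=0$ and $\eta=n^{-\beta/m}$. We have
\[
\eta|h_n(x)-h_n(y)|\le\eta\min(2,Cn^{1/m}\|x-y\|)\le C\|x-y\|^\beta .
\]
So the three densities lie in $\mathcal C(m,\beta,L)$ when $L\ge L_0(m)$. One of them has $\Delta_n(\sigma_m^2)\ge c_0n^{-2\beta/m}$, and all of them have $\Delta_n(\sigma_m^2)\ge cn^{-1/2}$ by Lemma \ref{reduce}.
\end{proof}

\section{Proofs of the remaining results}

\subsection{Proof of Theorem \ref{fixed}}

\begin{proof}
The first assertion follows from Lemmas \ref{degree} and \ref{reduce}. Let $\m^*$ be as in Lemma \ref{osc}.

(a) Start from $u_0=0$. At stage $k$, first choose $0<\epsilon_k\le2^{-k}\delta_0$ such that $n_i\epsilon_k\le2^{-k-1}c_0\eta_i^2$ for all $i<k$. Then choose a large $n_k>n_{k-1}$ with $a_{n_k}\le c_0\epsilon_k^2/2$, and put $\eta_k=\epsilon_kn_k^{-\beta/m}$. Lemma \ref{osc} gives $u_k\in\{u_{k-1},u_{k-1}\pm\eta_kh_{n_k}\}$ such that $1+u_k$ has $\Delta_{n_k}(\sigma_m^2)\ge c_0\eta_k^2$.

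The increments have $\beta$-H\"older norm at most $C\epsilon_k$. So $1+u_k$ converges uniformly to a positive density $f$ of the required regularity. Changing the density by $\epsilon$ in supremum norm changes the law of the sample by at most $n\epsilon$ in total variation. Hence $f$ has $\Delta_{n_k}(\sigma_m^2)\ge c_0\eta_k^2/2\ge a_{n_k}n_k^{-2\beta/m}$ for every $k$.

(b) We first show that $\int\|z\|^2\ds\kappa\ne0$ for large $m$. In \eqref{kappa} put $t_i=V_m\|z_i\|^m$, so that $\mathrm dz_i$ is $\mathrm dt_i$ times the uniform law of the direction. Measure lengths in units of $V_m^{-1/m}$, fix the $t_i$, and let $m\to\infty$. The radii tend to $1$. For $p=3$ the two directions become orthogonal in probability, so the constraint in $\Gamma_3$ holds with probability tending to one. On $\Gamma_p$ the intersection of the two balls lies in a ball of radius $\sqrt3/2+o(1)$, so its volume tends to zero. The mean squared distance of a uniform point of either ball from its center tends to $1$. The integrands are dominated by a polynomial in the $t_i$ times $e^{-\max t_i}$. Therefore
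\begin{align*}
V_m^{2/m}\int\|z\|^2\ds\kappa\ \to\ &\frac25\int_0^\infty(2-12t+10t^2)e^{-2t}\ds t\\
&+\frac45\iint_{t_2,t_3>0}\big\{8-12(t_2+t_3)+2t_2^2+2t_3^2+8t_2t_3\big\}e^{-t_2-t_3}\ds t_2\ds t_3 .
\end{align*}
The two integrals equal $1/2$ and $0$, so the limit is $1/5$.

Fix such an $m$ and a nonzero $h\in\mathcal D$ with $|h|\le1/2$. The function $A(s,\eta h)$ is smooth in $(s,\eta)\in(-1,1)^2$ and even in $s$. By scaling, $A(0,\eta h)=(\sigma_m^2-2/5)\eta\int h=0$. By \eqref{second},
\[
\partial_s^2\partial_\eta^2A(s,\eta h)\big|_{s=\eta=0}=-\frac1m\|\nabla h\|_2^2\int\|z\|^2\ds\kappa\ne0 .
\]
So for some $\eta$ we have $A(s,\eta h)\sim as^2$ as $s\to0$, with $a\ne0$. By \eqref{A}, one of the densities $1$ and $1+\eta h$ has $|v(n)-\sigma_m^2|\ge cn^{-2/m}$ infinitely often. Lemma \ref{reduce} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{fractal}}

\begin{proof}
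By Lemma \ref{reduce}, it suffices to study $v(t)$ as $t\to\infty$.

(a) Inserting a point changes $F$ by at most $C$. Coupling through $\nu\wedge\nu'$ therefore gives
\begin{equation}\label{lip}
|\Psi(\nu)-\Psi(\nu')|\le C\|\nu-\nu'\|_{\R^d}.
\end{equation}
Next, for finitely many atomless finite measures $\nu_i$ with disjoint compact supports,
\begin{equation}\label{add}
\Psi\Big(t\sum_i\nu_i\Big)=\sum_i\Psi(t\nu_i)+O(e^{-ct}).
\end{equation}
To see this, partition each support into finitely many cells whose diameters are less than the distance between any two supports. Outside an event of probability $O(e^{-ct})$, every cell of positive mass holds at least two points, and then the NNG splits. On the exceptional event, bound $F$ by $C$ times the number of points and use Cauchy--Schwarz.

Let $Z(s):=e^{-s}\Psi(e^s\mu_0)$. It is bounded and continuous by \eqref{lip}. It is also $O(e^s)$, because $F=0$ on sets with fewer than two points. By \eqref{add} and invariance under similarities,
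\[
Z(s)=\sum_ip_iZ(s+\log p_i)+z(s),
\]
where $z$ is continuous and $O(e^{-|s|})$. Iterating shows that $Z$ is the convolution of $z$ with the renewal measure of the non-lattice law $\sum_ip_i\delta_{-\log p_i}$. The key renewal theorem \citep[Chapter XI]{Fe} gives $Z(s)\to Z_\infty:=\int z\big/\sum_ip_i\log(1/p_i)$.

Let $\mu\ll\mu_0$. By martingale convergence, $\mu$ is a limit in total variation of convex combinations of the measures $S_{i_1}\cdots S_{i_l}\mu_0$, with a common $l$ in each combination. By \eqref{add}, each such combination $\mu'$ has $\Psi(t\mu')/t\to Z_\infty$. By \eqref{lip}, so does $\mu$. Take $\sigma_0^2=2/5+Z_\infty$.

(b) Each of the $2^l$ basic intervals of level $l$ has $t\mu$-mass $s=s_l:=t2^{-l}$. Almost surely, the NN of a point lies in the smallest basic interval that contains it and some other point. So mutual pairs correspond to the basic intervals $I$ with exactly one point in each child, and
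\[
\E Q_2=2\sum_{l\ge0}2^l(s/2)^2e^{-s}=\frac t2\sum_{l\ge0}se^{-s}.
\]
On the line, a vertex of in-degree two points to one of its two in-neighbors. Hence $Q_3$ is twice the number of edges that enter a mutual pair from outside. Such an edge enters $I$ exactly when the following holds for an ancestor $I'$ of $I$ lying $i$ levels up, $0\le i<l$: the sibling of $I'$ holds exactly one point, and the $a$ intervals of level $l$ between $I$ and that sibling are empty. For each $a\in\{0,\ldots,2^i-1\}$ there are $2^{l-i}$ such intervals $I$. With $k=2^i+a+1$,
\[
\E Q_3=2\sum_{l\ge0}\sum_{i=0}^{l-1}\sum_{a=0}^{2^i-1}2^{l-i}\,(s/2)^2e^{-s}\cdot2^ise^{-2^is}\cdot e^{-as}
=\frac t2\sum_{l\ge0}s^2\sum_{k=2}^{2^l}e^{-ks}.
\]
Adding the terms with $k>2^l$ changes the last double sum by at most $2te^{-t}$. The terms with $l<0$ are exponentially small as well. Thus $v(t)-P(\log_2t)\to0$, where
\[
P(\theta):=\frac25+\frac15\sum_{l\in\mathbb Z}g(2^{\theta-l}),\qquad g(s):=se^{-s}+2s^2\sum_{k\ge2}e^{-ks}.
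\]
This function is continuous and has period one. For $j\geq1$ and $\tau_j=2\pi j/\log2$,
\[
\int_0^1P(\theta)e^{2\pi\mathrm ij\theta}\ds\theta
=\frac{\Gamma(1+\mathrm i\tau_j)}{5\log2}\big\{1+2(1+\mathrm i\tau_j)\zeta_j\big\},\qquad
\zeta_j:=\sum_{k\ge2}k^{-2-\mathrm i\tau_j}.
\]
If $P$ were constant, then $\zeta_j\to0$, because the Gamma function has no zeros. But the Ces\`aro limit of $k^{-\mathrm i\tau_j}$ in $j$ is $1$ when $k$ is a power of two, and $0$ otherwise. So the Ces\`aro limit of $\zeta_j$ is $\sum_{r\ge1}4^{-r}=1/3$, and $P$ is not constant. Finally, every value of $P$ is a limit point of $P(\log_2n)$.
\end{proof}

\subsection{Proofs of Lemmas \ref{degree} and \ref{flat}}

\begin{proof}[Proof of Lemma \ref{degree}]
The unit vectors $e_i=(y_i-x)/\|y_i-x\|$ make angles of at least $\pi/3$ with each other. They are therefore $1$-separated, and a volume comparison gives $k\le3^d$.

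Now let the $y_i$ lie on an $m$-graph over $T$, with $y_1$ closest to $x$. Then $\mathrm{dist}(y_i-y_1,T)\le\|y_i-y_1\|/10\le\|y_i-x\|/5$. So each $e_i$ is within $1/5$ of the space $T+\R(y_1-x)$, whose dimension is at most $m+1$. The projections of the $e_i$ onto this space are $3/5$-separated points of its unit ball. Hence $k\le(13/3)^{m+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{flat}]
Let $S$ be one of the submanifolds covering $\m_m$. Passing to countably many open pieces, we may assume that $\gamma:=\cH^m|_S$ is finite. Write $\mu=g\gamma+\mu'$, where $g=f\ind_{\m_m}$ and $\mu'(S\cap\m_m)=0$. For $x\in S$ we have $\gamma(B(x,r))\sim V_mr^m$. The differentiation theorem for Radon measures \citep[Chapter 2]{Ma} then gives
\[
\|\mu-f(x)\gamma\|_{B(x,r)}\le\int_{B(x,r)}|g-g(x)|\ds\gamma+\mu'(B(x,r))=o(r^m)
\]
for $\gamma$-a.e., and hence $\mu$-a.e., $x\in S\cap\m_m$. In $B(x,r)$, the set $S$ coincides with a graph over its tangent space at $x$ whose Lipschitz constant is $o(1)$. Since $H^2$ is bounded by total variation, $\eps(x,r)\to0$.
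\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Azadkia and Chatterjee(2021)]{AC}
Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. \emph{Ann. Statist.} 49.

\bibitem[Chatterjee(2021)]{Ch}
Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116.

\bibitem[Chen et al.(2011)]{CGS}
Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

\bibitem[Deb et al.(2020)]{DGS}
Deb, N., Ghosal, P. and Sen, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

\bibitem[Dette et al.(2013)]{DSS}
Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Stat.} 40.

\bibitem[Devroye(1988)]{De}
Devroye, L. (1988). The expected size of some graphs in computational geometry. \emph{Comput. Math. Appl.} 15.

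\bibitem[Feller(1971)]{Fe}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Flajolet et al.(1995)]{FGD}
Flajolet, P., Gourdon, X. and Dumas, P. (1995). Mellin transforms and asymptotics: harmonic sums. \emph{Theoret. Comput. Sci.} 144.

\bibitem[Gao et al.(2026)]{GHL}
Gao, M., Han, F. and Li, Q. (2026). Limit theorems of Azadkia-Chatterjee's conditional graph correlation. arXiv:2606.15433.

\bibitem[Goldstein(2005)]{Go}
Goldstein, L. (2005). Berry--Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing. \emph{J. Appl. Probab.} 42.

\bibitem[Han and Huang(2022)]{HH}
Han, F. and Huang, Z. (2022). Azadkia-Chatterjee's correlation coefficient adapts to manifold data. arXiv:2209.11156.

\bibitem[Henze(1987)]{He}
Henze, N. (1987). On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction. \emph{Adv. Appl. Probab.} 19.

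\bibitem[H\"ormann and Strenger(2024)]{HS}
H\"ormann, S. and Strenger, D. (2024). Azadkia-Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732.

\bibitem[Jones(1990)]{Jo}
Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.} 102.

\bibitem[Lachi\`eze-Rey et al.(2019)]{LSY}
Lachi\`eze-Rey, R., Schulte, M. and Yukich, J. E. (2019). Normal approximation for stabilizing functionals. \emph{Ann. Appl. Probab.} 29.

\bibitem[Lalley(1988)]{La}
Lalley, S. P. (1988). The packing and covering functions of some self-similar fractals. \emph{Indiana Univ. Math. J.} 37.

\bibitem[Last and Penrose(2017)]{LP}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Lin and Han(2022)]{LH}
Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

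\bibitem[Liu et al.(2026)]{LSX}
Liu, S., Shao, Q. and Xu, J. (2026). Cram\'er-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

\bibitem[Mattila(1995)]{Ma}
Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

\bibitem[Penrose and Yukich(2013)]{PY}
Penrose, M. D. and Yukich, J. E. (2013). Limit theory for point processes in manifolds. \emph{Ann. Appl. Probab.} 23.

\bibitem[Schulte and Yukich(2021)]{SY}
Schulte, M. and Yukich, J. E. (2021). Rates of multivariate normal approximation for statistics in geometric probability. arXiv:2103.00625.

\bibitem[Shank(2009)]{Sh}
Shank, N. (2009). Nearest-neighbor graphs on the Cantor set. \emph{Adv. Appl. Probab.} 41.

\bibitem[Shi et al.(2021)]{SDH}
Shi, H., Drton, M. and Han, F. (2021). On Azadkia-Chatterjee's conditional dependence coefficient. arXiv:2108.06827.

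\end{thebibliography}
\end{document}
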